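# Grouped Ljung–Box Tests for Large Collections of Clustered Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoare, Matteson and Wells proposed a $\chi^2$ test for ARMA models fitted to clusters of time series, and justified it for a fixed number of series with known memberships. We study the test when memberships are estimated and the number of series $n$ and of lags $m=o(T)$ may grow with the length $T$. Under four moments, the $\chi^2$ approximation holds if $nm\to\infty$ and $nm=o(T^2)$, and neither condition can be weakened in general. At the upper boundary the statistic has an explicit shift, caused by kurtosis and by the initial values of the residual recursion. If even one surplus cluster is fitted, the range shrinks to $n=o(m)$. We then give a closed-form correction that restores the $\chi^2$ law for fixed or growing $n$ and $m$ whenever $\log n=o(T)$. With sub-Gaussian innovations, this holds even when the memberships and the number of clusters are unknown.

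## 1 Introduction

A large collection of time series is often summarized by splitting it into clusters and fitting one model to each. The K-ARMA method of Hoare, Matteson and Wells [1] does this with ARMA($p,q$) models. To check the fit, they add up the Ljung–Box statistics [2, 3] of the $n$ series in a cluster. Their Theorem 3 states that the sum, computed with $m$ lags, is asymptotically $\chi^2_{nm-p-q}$. The argument takes $n$ fixed, the innovations Gaussian and the memberships known. In applications $n$ may be far larger than the length $T$, and the same data determine both the clusters and the statistic.

Much is known for one series. With $m$ fixed the $\chi^2$ law is only approximate [4], and a projection makes it exact [5]. With $m\to\infty$ there is a normal limit [6, 7]. Dufour and Roy [8] use exchangeability to find exact moments of sample autocorrelations.

For many series, the closest work is that of Hong and Kao [9], who obtain a normal limit for a wavelet test of serial correlation in panel regressions. High-dimensional white noise tests [10, 11] use cross-correlations as well. Su and Zhu [12] show that initial values bias panel ARMA estimators when $n$ is proportional to $T$. These papers do not treat estimated clusters. Work on latent groups covers parameter estimation [13], including under misclassification [14] and with surplus groups [15]. To our knowledge, the range of validity of the grouped test has not been determined.

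We find this range and the law of the statistic at its boundary. We then remove the restriction by centering each series at its permutation mean, in the spirit of [8], and projecting in the spirit of [5].

### 1.1 A Motivating Example

Consider one cluster with $nm/T^2\to1$, tested at the nominal level $0.05$. Corollary 2 gives the following limits.

- For AR(1) series with uniform innovations, the correct model is rejected with probability $0.21$.
- For Gaussian MA(1) series with $\theta=0.8$, it is rejected with probability $0.002$, provided $m\to\infty$.

If $nm/T^2\to\infty$, these probabilities tend to $1$ and $0$. The corrected test has limiting size $0.05$ in all four cases, as long as $\log n=o(T)$.

### 1.2 Organization

Section 2 gives the model. Section 3 treats the original statistic with the correct number of clusters, and Section 4 treats surplus clusters. Section 5 presents the correction, and Section 6 lists limitations. Appendix A proves estimates for one series, and Appendix B proves the theorems.

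## 2 K-ARMA($p,q$) Models

Let $d=p+q\ge1$. To $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)'$ we attach the polynomials $\phi(z)=1-\sum_j\phi_jz^j$ and $\theta(z)=1+\sum_j\theta_jz^j$. The series fall into groups $\mathcal C_1,\dots,\mathcal C_{k_0}$ of sizes $n_g$. Series $i$, in group $g(i)$, is the stationary solution of
$$\phi(B)X_{i,t}=\sigma_i\,\theta(B)\varepsilon_{i,t}$$
with parameter $\beta_{g(i)}$. The orders, $k_0$ and the $\beta_g$ are fixed. Everything else may depend on $T$. We assume the following throughout.

- **(A1)** The $\beta_g$ are distinct interior points of a fixed compact set $\Theta$ of causal, invertible parameters. For each $\beta_g$, the polynomials $\phi,\theta$ have no common zero, and $(\phi_p,\theta_q)\ne(0,0)$ if $p,q\ge1$. The ratios $n_g/n$ are bounded away from zero.
- **(A2)** The $\varepsilon_{i,t}$ are independent, identically distributed within each series, and have mean $0$ and variance $1$. Their fourth powers are uniformly integrable. The $\sigma_i$ are bounded away from $0$ and $\infty$.
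- **(A3)** $T\to\infty$, $d<m=o(T)$ and $\log n=o(T)$.

Both $n$ and $m$ may stay bounded. With finitely many innovation laws, (A2) asks only for finite fourth moments. Fix $\alpha<1$ strictly larger than the moduli of all reciprocal zeros of $\phi$ and $\theta$ over $\Theta$.

We observe $X_{i,t}$ for $1-b-p\le t\le T$, where $b\ge0$ is a burn-in length. Residuals solve $\theta(B)e_{i,t}(\beta)=\phi(B)X_{i,t}$ for $t>-b$, with zero initial residuals. We keep $e_i(\beta)=(e_{i,1}(\beta),\dots,e_{i,T}(\beta))$. The procedure of [1] has no burn-in.

For fixed $k\ge k_0$, the *K-ARMA fit* consists of $\hat\beta_1,\dots,\hat\beta_k\in\Theta$ and labels $j(i)$ that minimize $\sum_i|e_i(\hat\beta_{j(i)})|^2$.

For $e\in\mathbb R^T$, extended by zeros, put $w_l=(T+2)/(T-l)$ and
$$c_l(e)=\sum_te_te_{t-l},\qquad r_l(e)=\frac{c_l(e)}{c_0(e)},\qquad Q(e)=T\sum_{l=1}^mw_l\,r_l(e)^2 .$$
All statistics of the zero vector are set to zero. The statistic of [1] is
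$$Q_{total}=\sum_{i=1}^nQ\big(e_i(\hat\beta_{j(i)})\big).$$
For $k=1$ this is their Grouped-Ljung-Box statistic. We write $Y\approx\chi^2_\nu$ if $\sup_x|P(Y\le x)-P(\chi^2_\nu\le x)|\to0$.

## 3 Cluster Diagnostics

Two quantities govern the bias of $Q_{total}$. The first is the excess kurtosis $\kappa_i=E\varepsilon_{i,t}^4-3$. The second is the start-up error $\tau_g=\sum_{t\ge1}E\delta_t^2$. Here $\theta(B)\delta_t=0$ for $t\ge1$ under $\beta_g$, and $\delta_0,\dots,\delta_{1-q}$ are centered, uncorrelated and of unit variance. Thus $\tau_g=0$ if $q=0$, and $\tau_g=\theta_1^2/(1-\theta_1^2)$ if $q=1$. Let
$$\lambda_T=\frac1n\sum_{i=1}^n\big(\kappa_i+\tau_{g(i)}\big).$$

**Theorem 1.** *Let $k=k_0$ and $b=0$. On an extension of the probability space there is a variable $\chi\sim\chi^2_{nm}$ such that*
$$Q_{total}=\chi-\lambda_T\frac{nm}{T}+O_p\Big(1+\mathbf 1_{q\ge1}\frac{n\sqrt m}{T}\Big)+o_p\Big(\sqrt{nm}+\frac{nm}{T}\Big).$$

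The theorem does not require that every series be assigned correctly.

**Corollary 2.** *Let $k=k_0$, $b=0$ and $\nu=nm-kd$.*

*(a) If $nm\to\infty$ and $nm=o(T^2)$, then $Q_{total}\approx\chi^2_\nu$.*

*(b) Suppose that $\lambda_T\to\lambda\neq0$, and that $q=0$ or $m\to\infty$. If $nm/T^2\to c\in(0,\infty)$, then*
$$\frac{Q_{total}-\nu}{\sqrt{2\nu}}\Rightarrow N\big(-\lambda\sqrt{c/2},\,1\big).$$
*If $nm/T^2\to\infty$, the size of the $\chi^2_\nu$ test tends to $0$ for $\lambda>0$ and to $1$ for $\lambda<0$.*

*(c) If $nm$ is bounded and some $\beta_g\ne0$, then $Q_{total}\approx\chi^2_\nu$ fails.*

*Hence, if some $\beta_g\neq0$ and the first sentence of (b) holds, the conditions in (a) are necessary and sufficient.*

Part (c) extends a known fact for $n=1$ [4]. It shows that Theorem 3 of [1] must be read as an approximation when $m$ is fixed.

Our $T$ counts the computed residuals. If the weights use $T+s$ for a fixed $s$, as when initial zero residuals are counted, each weight is multiplied by $1+(s+o(1))/T$. Theorem 1 and Corollary 2 then hold with $\lambda_T-s$ in place of $\lambda_T$.

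## 4 Surplus Clusters

When $k>k_0$, the spare models split true groups according to their noise. This lowers the residual autocorrelations. The amount is given by the Gaussian quantization error
$$\mathcal E_j=\min_{x_1,\dots,x_j\in\mathbb R^d}E\min_{s\le j}|Y-x_s|^2,\qquad Y\sim N(0,I_d).$$
Define
$$\Gamma_T=\max\Big\{\sum_g\frac{n_g}{n}\,(d-\mathcal E_{k_g}):\ k_g\ge1,\ \sum_gk_g\le k\Big\}.$$
The two points $\pm\sqrt{2/\pi}$ on one axis give $\mathcal E_2\le d-2/\pi$. This is the familiar gain from splitting a normal sample [16]. So $2/(\pi k_0)\le\Gamma_T\le d$ when $k>k_0$.

**Theorem 3.** *Let $k>k_0$, $b=0$ and $m\to\infty$, and let the $\sigma_i$ be equal. Then, with $\chi\sim\chi^2_{nm}$,*
$$Q_{total}=\chi-\Gamma_T\,n+o_p\big(n+\sqrt{nm}\big).$$
*In particular, $Q_{total}\approx\chi^2_{nm-kd}$ if and only if $n=o(m)$. If $n/m\to\infty$, the size of the test tends to zero.*

## 5 A Corrected Statistic

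The correction has four parts.

**Burn-in.** If $q\ge1$, take $b=\lceil\log n/(2\log(1/\alpha))\rceil$, which is $o(T)$. If $q=0$, take $b=0$.

**Merging.** Join any two nonempty fitted clusters whose parameters are within a distance $t_T$, specified below. Refit each resulting cluster by least squares. Let $\hat k$ be the number of these clusters, $\hat n_j$ their sizes, and $\hat e_i$ the new residuals.

**Centering.** Let $\mu(e)$ be the average of $Q$ over all permutations of the entries of $e$. Put $u=e/|e|$ and $s_j=\sum_tu_t^j$. The sums of $u_t^2u_{t'}u_{t''}$ and of $u_tu_{t'}u_{t''}u_{t'''}$ over distinct indices are
$$A_3=s_1^2-1-2s_1s_3+2s_4,\qquad A_4=s_1^4-6s_1^2+3+8s_1s_3-6s_4 .$$
In the expansion of $r_l^2$, there are $T-l$ terms with two distinct indices and $2(T-2l)$ terms with three. The rest have four. So, for $m\le T/2$ and with $a_l=2(T-2l)/(T-l)$,
$$\mu(e)=m\frac{T+2}{T-1}(1-s_4)+\frac{T+2}{(T-1)(T-2)}\sum_{l=1}^m\Big[a_lA_3+\frac{T-l-1-a_l}{T-3}A_4\Big].\tag{1}$$
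Subtracting the permutation mean from $r_l$ likewise gives
$$r_l^\circ(e)=r_l(e)-\frac{(T-l)(s_1^2-1)}{T(T-1)}.$$

**Projection.** Let $V(\beta)$ be the $m\times d$ matrix whose $l$th row is the coefficient of $z^l$ in
$$-\big(z/\phi(z),\dots,z^p/\phi(z),\ z/\theta(z),\dots,z^q/\theta(z)\big).$$
Let $\Pi_j$ be the orthogonal projection onto the columns of $V$ at the refitted parameter of cluster $j$. Let $\bar r_j$ be the average of $(r_l^\circ(\hat e_i))_{l\le m}$ over that cluster.

The corrected statistic is
$$Q^\star=\sum_{i=1}^n\big[Q(\hat e_i)-\mu(\hat e_i)+m\big]-T\sum_{j=1}^{\hat k}\hat n_j\,|\Pi_j\bar r_j|^2 .$$

**Theorem 4.** *In each of the following cases, $P(\hat k=k_0)\to1$ and*
$$Q^\star\approx\chi^2_{nm-k_0(p+q)}.$$

*(a) The groups are known and are used as the clusters. This includes the case of a single cluster.*

*(b) K-ARMA is run with any fixed $k\ge k_0$, the innovations are uniformly sub-Gaussian, and $t_T=(\log(nT)/T)^{1/4}$.*

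*(c) K-ARMA is run with any fixed $k\ge k_0$, the moments $E|\varepsilon_{i,t}|^{2a}$ are bounded for some $a\ge2$, $n=o(T^a)$, and $t_T=(n/T^a)^{1/(4a)}$.*

In (a) and (b) there is no condition on $n$ and $m$ beyond (A3). Comparing $Q^\star$ with a quantile of $\chi^2_{nm-\hat k(p+q)}$ therefore gives a test of asymptotically exact size, from one series up to $e^{o(T)}$ series.

## 6 Discussion

We have found the range in which the grouped test is valid and given a correction that removes the restriction. Several questions remain.

- When $\lambda_T\to0$, or when $q\ge1$ and $m$ is bounded, we prove that $nm=o(T^2)$ is sufficient (given $nm\to\infty$) but not that it is necessary.
- We do not analyze the initialization of K-ARMA. The proofs of Theorems 1 and 4 apply to any fixed point of the algorithm whose loss is at most that of the true labels and parameters. Theorem 3 uses a global minimizer.
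- The groups are separated and the series are independent. Groups that approach each other, and dependence across series, need further work.

## References

1. D. O. Hoare, D. S. Matteson and M. T. Wells. K-ARMA models for clustering time series data. arXiv:2207.00039, 2022.
2. G. E. P. Box and D. A. Pierce. Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. *J. Amer. Statist. Assoc.* 65, 1970.
3. G. M. Ljung and G. E. P. Box. On a measure of lack of fit in time series models. *Biometrika* 65, 1978.
4. T. McElroy and B. Monsell. The multiple testing problem for Box–Pierce statistics. *Electron. J. Statist.* 8, 2014.
5. N. Katayama. An improvement of the portmanteau statistic. *J. Time Series Anal.* 29, 2008.
6. Y. Hong. Consistent testing for serial correlation of unknown form. *Econometrica* 64, 1996.
7. H. Xiao and W. B. Wu. Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423, 2011.
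8. J.-M. Dufour and R. Roy. Some robust exact results on sample autocorrelations and tests of randomness. *J. Econometrics* 29, 1985.
9. Y. Hong and C. Kao. Wavelet-based testing for serial correlation of unknown form in panel models. *Econometrica* 72, 2004.
10. Z. Li, C. Lam, J. Yao and Q. Yao. On testing for high-dimensional white noise. *Ann. Statist.* 47, 2019.
11. J. Chang, J. He, W. Li and C. Lin. An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418, 2026.
12. B. Su and K. Zhu. Inference for the panel ARMA–GARCH model when both $N$ and $T$ are large. arXiv:2404.18377, 2024.
13. S. Bonhomme and E. Manresa. Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 2015.
14. A. Dzemski and R. Okui. Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters* 203, 2021.
15. R. Liu, Z. Shang, Y. Zhang and Q. Zhou. Identification and estimation in panel models with overspecified number of groups. *J. Econometrics* 215, 2020.
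16. J. A. Hartigan. Asymptotic distributions for clustering criteria. *Ann. Statist.* 6, 1978.
17. P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1981.
18. P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1984.
19. D. Pollard. Quantization and the method of $k$-means. *IEEE Trans. Inform. Theory* 28, 1982.

## Appendix A. Estimates for One Series

Fix a series, drop its index and divide it by $\sigma_i$. Call its parameter $\beta_0$ and its polynomials $\phi_0,\theta_0$, and put $\Delta=\beta-\beta_0$. The constants $c,C$ and all $o(1)$ terms are uniform over series and over $b$. We write $\|\cdot\|_a$ for the $L^a$ norm, and UI for uniformly integrable over $T$, series and lags. We may assume $m\le T/4$ and $1\le w_l\le2$.

We use two published results.

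- Convergence in the quadratic Wasserstein distance $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments. The distance is attained by a coupling [17, Section 8].
- Let $Y_1,\dots,Y_K$ be i.i.d. Let $h=h_K$ be a symmetric, square-integrable kernel with $E[h(Y_1,Y_2)\mid Y_1]=0$, and put $\tilde h(x,y)=Eh(Y_1,x)h(Y_1,y)$. If $E\tilde h^2+K^{-1}Eh^4=o((Eh^2)^2)$, then $\sum_{s<t}h(Y_s,Y_t)$ is asymptotically $N(0,K^2Eh^2/2)$ [18, Theorem 1].

### A.1 The innovations

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ and $c_l=c_l(\varepsilon)=c_{-l}$. For lags between $1$ and $T$,
$$Ec_l=0,\qquad Ec_lc_h=(T-l)\mathbf 1_{l=h},\qquad|\operatorname{cum}(c_{l_1},c_{l_2},c_{l_3},c_{l_4})|\le CT.\tag{2}$$
For the last bound, regard $\varepsilon_t\varepsilon_{t-l}$ as the edge $\{t-l,t\}$. The cumulant of four edges vanishes unless they form a connected graph. There are $O(T)$ connected choices with given lengths. Each cumulant is bounded, since $E(\varepsilon_t\varepsilon_{t-l})^4\le C$. The bound remains true if terms are deleted from the sums.

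From $Ee^{-s\varepsilon_t^2}\le1-s+Cs^2$ we get $P(c_0<T/2)\le e^{-cT}$. The statistics $Q,\mu,A_3,A_4$ are bounded by powers of $T$, so this event can be ignored in their moments.

**Lemma A1.** *(a) $EQ(\varepsilon)=E\mu(\varepsilon)=m-\kappa m/T+o(m/T)$, and $\operatorname{Var}\mu(\varepsilon)=O(m^2/T)$.*

*(b) There is a coupling with $\chi\sim\chi^2_m$ such that $\|Q(\varepsilon)-\chi\|_2=o(\sqrt m)$.*

*Proof.* (a) The two means agree by exchangeability. The coefficients of $A_3$ and $A_4$ in (1) are $O(m/T)$.

The variables $c_0^2A_3$ and $c_0^2A_4$ are sums of centered monomials in $\varepsilon$. A product of two such monomials has mean zero unless every index occurs with total power at least two. That leaves $O(T^4)$ products, each with bounded mean. So both variables have $L^2$ norm $O(T^2)$.

On $\{c_0\ge T/2\}$ the factor $(T/c_0)^2$ is bounded and tends to $1$ in probability. Hence $A_3$ and $A_4$ are bounded in $L^2$ and have means $o(1)$. Since $T^{-1}\sum_t\varepsilon_t^4$ is UI, we also get $T\,Es_4=\kappa+3+o(1)$. Finally, $Es_4^2\le Es_4=O(1/T)$. Substitution in (1) proves (a).

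(b) Put $z_l=c_l/\sqrt{T-l}$ and $z=(z_l)_{l\le m}$. By (2), $|z|^2$ has mean $m$ and variance $2m+O(m^2/T)$. We claim that the laws of $(|z|^2-m)/\sqrt m$ and $(\chi^2_m-m)/\sqrt m$ are at $\mathcal W_2$ distance $o(1)$. It suffices to find a common weak limit along subsequences on which $m$ is constant or tends to infinity. For a fixed innovation law this is known [2, 6]. The following argument allows the law to vary.

Take $K=\lfloor\sqrt{T/m}\rfloor$ consecutive blocks of length $L=\lfloor T/K\rfloor$. Let $Y_s\in\mathbb R^m$ be the analogue of $z$ for block $s$, and put $\tilde z=K^{-1/2}\sum_sY_s$. The $Y_s$ are i.i.d. with covariance $I_m$, and
$$Ez_l\tilde z_h=\mathbf 1_{l=h}\sqrt{K(L-l)/(T-l)}=\mathbf 1_{l=h}(1+o(1)).$$
So (2) gives $E(|z|^2-|\tilde z|^2)^2=o(m)$.

If $m$ is constant, Lyapunov's theorem gives $\tilde z\Rightarrow N(0,I_m)$, and therefore $z\Rightarrow N(0,I_m)$. If $m\to\infty$, write
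$$|\tilde z|^2=\frac1K\sum_s|Y_s|^2+\frac2K\sum_{s<t}Y_s'Y_t .$$
The first term has mean $m$ and variance $O(m/K)$. For $h(x,y)=x'y$ we have $\tilde h=h$ and $Eh^2=m$. By (2),
$$Eh^4=\sum_{l_1,\dots,l_4}(EY_{1,l_1}\cdots Y_{1,l_4})^2\le C(m^2+m^4/L^2)\le Cm^2 .$$
Hall's theorem gives $(|\tilde z|^2-m)/\sqrt{2m}\Rightarrow N(0,1)$, which proves the claim.

In particular $(|z|^2-m)^2/m$ is UI. With $f=T(T+2)/c_0^2$,
$$Q(\varepsilon)-|z|^2=(|z|^2-m)(f-1)+m(f-1).$$
On $\{c_0\ge T/2\}$ the factor $f-1$ is bounded and has $L^2$ norm $O(T^{-1/2})$. Both terms are therefore $o(\sqrt m)$ in $L^2$. ∎

For fixed $l\geq1$ we have $z_l\Rightarrow N(0,1)$ and $Ez_l^4\to3$. Hence $z_l^4$ is uniformly integrable for each fixed $l$.

### A.2 The residuals

Choose $r_0>0$ so small that $\alpha$ keeps its defining property on the closed $r_0$-neighborhood $\Theta^+$ of $\Theta$. For a function $F(\beta)$, let $F^*$ be the supremum over $\Theta^+$ of the absolute values of $F$ and of its first and second partial derivatives. Define
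$$\psi(z)=\sum_{j\ge0}\psi_jz^j=\frac{\phi(z)\theta_0(z)}{\theta(z)\phi_0(z)},\qquad\gamma_l=\sum_j\psi_j\psi_{j+|l|},\qquad\rho_l=\frac{\gamma_l}{\gamma_0}.$$
By Cauchy's estimate, $\psi_l,\gamma_l,\rho_l$ and their derivatives of any fixed order are $O(\alpha^{|l|})$.

At $\beta_0$ we have $\psi=1$ and $\nabla\gamma_0=0$. For $l\ge1$ we have $\nabla\gamma_l=\nabla\rho_l=\nabla\psi_l=:v_l$ there, and $v_l'$ is the $l$th row of $V(\beta_0)$. Put $J=\sum_{l\ge1}v_lv_l'$.

The polynomial $\phi\theta_0-\phi_0\theta$ is linear in $\Delta$, vanishes at $z=0$ and has degree at most $d$. By (A1) it is zero only for $\Delta=0$. It equals both $(\psi-1)\theta\phi_0$ and $\theta_0\phi_0\sum_l(v_l'\Delta)z^l$. Therefore $v_1,\dots,v_d$ are linearly independent, and Parseval's identity gives
$$c|\Delta|^2\le\gamma_0(\beta)-1\le C|\Delta|^2\qquad(\beta\in\Theta^+).\tag{3}$$

Call a variable a *mean modulus* if it equals $\sum_tx_t|\varepsilon_t|$ for nonrandom $x_t\ge0$ with $\sum_tx_t\le C$. By Jensen's inequality and (A2), fourth powers of mean moduli are UI. One example is
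$$W=\sum_{s\ge0}\alpha^s(|\varepsilon_{-s}|+|\varepsilon_{T-s}|).$$

Let $y_t=\sum_{s=1}^T\psi_{t-s}\varepsilon_s$ for $t\in\mathbb Z$. Extend the vector $e(\beta)$ by zeros and put $\xi=e-y$. For $1\le t\le T$,
$$\xi_t=\sum_{j\ge t}\psi_j\varepsilon_{t-j}-\sum_{j\ge t+b}\pi_j\,\phi(B)X_{t-j},\qquad\text{where }\sum_j\pi_jz^j=1/\theta(z).$$
So $\xi_t^*\le C\alpha^tW$ for $1\le t\le T$. Also $\xi_t^*\le C\alpha^{t-T}W$ for $t>T$, and $\xi_t=0$ for $t\le0$.

It follows that $\eta_l=c_l(e)-c_l(y)$ satisfies $\eta_l^*\le WW_l$ for a mean modulus $W_l$. Since $c_l(y)=\sum_j\gamma_jc_{l-j}$,
$$c_l(e(\beta))=\gamma_l(\beta)c_0+\sqrt T\zeta_l(\beta),\qquad\sqrt T\zeta_l=\sum_{j\ne l}\gamma_jc_{l-j}+\eta_l,\tag{4}$$
$$\sqrt T\zeta_l^*\le C\sum_{j\ne l}\alpha^{|j|}|c_{l-j}|+WW_l.\tag{5}$$
Put $Z=\zeta_0^*$. For each fixed $x>0$,
$$\|\zeta_l^*\|_2+\|\zeta_l^*\mathbf 1_{W\le\sqrt T}\|_4\le C,\qquad Z^2\text{ is UI},\qquad P(Z+W>x\sqrt T)=o(T^{-2}).\tag{6}$$
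The first bound follows from (2) and (5). The other two hold because $W^4$, $(WW_0)^2$ and $(\sum_{j\ge1}\alpha^j|c_j|/\sqrt T)^4$ are UI. For the last of these, use the remark after Lemma A1 and the geometric tail.

Let $D(\beta)=|e(\beta)|^2$, $\omega=1+W/\sqrt T$, and
$$G=\{c_0\ge T/2,\ \inf\nolimits_{\Theta^+}D\ge cT\}.$$
On $1\le t\le T$ we have $e=\Psi\varepsilon+\xi$. Here $\Psi$ and $\Psi^{-1}$ are triangular Toeplitz matrices with $j$th diagonal $O(\alpha^j)$. Hence
$$|e|\ge c\,|\varepsilon+\Psi^{-1}\xi|\ge c\Big(\sum_{T/2<t\le T}\varepsilon_t^2\Big)^{1/2}-CT^2\alpha^{T/2}W .$$
So $P(G^c)\le Ce^{-cT}$ if the constant in $G$ is small enough. By (A3), $G$ holds for all $n$ series with probability tending to one.

The first and second derivatives of $e$ have norm at most $C(|\varepsilon|+W)\le C(|e|+W)$. Thus on $G$,
$$|\partial e|\le C\omega|e|,\qquad|\partial D|\le C\omega D,\qquad|\partial^2D|\le C\omega^2D.\tag{7}$$

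We write $Q(\beta)=Q(e(\beta))$, $N=T^{-1}\sum_{l\le m}w_lc_l^2$ and $\iota=\alpha^b\mathbf 1_{q\ge1}$. If $q=0$, then $e(\beta_0)=\varepsilon$. The next lemma treats $q\ge1$.

**Lemma A2.** *On $G$ we have $Q(\beta_0)-Q(\varepsilon)=U+U'+(m/T)Y$. Here $EU=0$, $\|U\|_2\le C\iota\sqrt{m/T}$, $E|U'|\le C\iota\sqrt m/T$, and $Y/\iota$ is UI. If $b=0$, then $EY=-\tau+o(1)+O(1/m)$.*

*Proof.* Evaluate everything at $\beta_0$, and let $\delta=e-\varepsilon$. This vector is centered and independent of $\varepsilon_1,\dots,\varepsilon_T$. It solves $\theta_0(B)\delta_t=0$, started from $\delta_t=-\varepsilon_t$ for $-b-q<t\le-b$. So $|\delta_t|\le\iota\alpha^tW'$ for a mean modulus $W'$. With $\delta$ set to zero outside $[1,T]$,
$$\eta_l=\eta_l'+c_l(\delta),\qquad\eta_l'=\sum_{t=1}^T\varepsilon_t(\delta_{t+l}+\delta_{t-l}),$$
and $(\eta_l/\iota)^2$ is UI. Since $D=c_0+\eta_0$, the stated identity holds with
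$$U=\frac2T\sum_{l\le m}w_lc_l\eta_l,\qquad U'=U\Big(\frac{T^2}{D^2}-1\Big)\mathbf 1_G,$$
$$Y=\Big[\frac{T^2}{D^2}\cdot\frac1m\sum_{l\le m}w_l\eta_l^2-\frac{T^3(c_0+D)}{c_0^2D^2}\cdot\frac{N\eta_0}{m}\Big]\mathbf 1_G .$$

For $l,h\ge1$ we have $Ec_l\varepsilon_t=0$. The argument for (2) gives $|\operatorname{cum}(c_l,c_h,\varepsilon_s,\varepsilon_t)|\le C$. Conditioning on $\delta$ therefore yields $EU=0$ and $EU^2\le C\iota^2(mT+m^2)/T^2$. The bound on $U'$ follows from $\|D-T\|_2\le C\sqrt T$ and the Cauchy–Schwarz inequality.

The two leading ratios in $Y$ are bounded on $G$, and tend in probability to $1$ and $2$. Also $N/m$ is bounded in $L^2$. So $Y/\iota$ is UI, and
$$EY=\frac1m\sum_{l\le m}w_lE\eta_l^2-\frac2mE[N\eta_0]+o(1).$$
For $b=0$ we have $E\eta_l^2=\tau+O(\alpha^l)$ and $E[N\eta_0]=EN\cdot E|\delta|^2=m(\tau+o(1))$. ∎

Let $S=T^{-1/2}\sum_{l\le m}v_lc_l$, which is centered and bounded in $L^4$. Write $|x|_w^2=\sum_{l=1}^mw_lx_l^2$.

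**Lemma A3.** *On $G$, for all $|\Delta|\le r_0$,*
$$\big|Q(\beta)-Q(\beta_0)-2\sqrt TS'\Delta-T|\rho(\beta)|_w^2\big|\le R|\Delta|+TH|\Delta|^2,$$
*where $R,H\ge0$ do not depend on $\beta$ and satisfy*
$$ER+\|R\mathbf 1_{W\le\sqrt T}\|_{4/3}\le C\sqrt m,\qquad EH+\|H\mathbf 1_{W\le\sqrt T}\|_2\le C\sqrt{m/T}.$$

*Proof.* *Second derivatives.* By (4), the vector $f=(r_l-\rho_l)_{l\le m}$ has entries $\sqrt T(\zeta_l-\rho_l\zeta_0)/D$. Let
$$M=\Big(\frac1T\sum_{l=0}^m\zeta_l^{*2}\Big)^{1/2}+W\sqrt{m/T}.$$
On $G$ we have both $|f|\le CM$ and $|f|\le2\sqrt m$. Hence $\omega|f|\le CM$. The quotient rule and (7) now give $|\partial f|\le CM$ and $|\partial^2f|\le C\omega M$.

Since $Q/T-|\rho|_w^2=2\langle\rho,f\rangle_w+|f|_w^2$, its second derivatives are bounded by $H=C(\omega M+M^2)$. The bounds on $H$ follow from (6). By Taylor's theorem it remains to bound $R=|\nabla Q(\beta_0)-2\sqrt TS|\mathbf 1_G$.

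*The gradient.* Put $\|Y\|_\diamond=\|Y\mathbf 1_G\|_1+\|Y\mathbf 1_G\mathbf 1_{W\le\sqrt T}\|_{4/3}$. Hölder's inequality and (6) give
$$\|Y\zeta_l^*\|_\diamond\le C\|Y\mathbf 1_G\|_2.\tag{8}$$
Evaluate at $\beta_0$ and write $\tilde c_l=c_l+\eta_l=\sqrt T\zeta_l$. With sums over $1\le l\le m$,
$$\frac12\nabla Q=\frac TD\sum_lw_l\tilde c_lv_l+\frac T{D^2}\sum_lw_l\tilde c_l\sqrt T(\nabla\zeta_l-v_l\zeta_0)-\frac{Q\sqrt T\,\nabla\zeta_0}D .$$

The first term differs from $\sqrt TS$ by
$$(T/D-1)\sqrt T\sum_lw_l\zeta_lv_l+\sum_l(w_l\tilde c_l-c_l)v_l .$$
This has $\diamond$-norm $O(1)$, by (8), $w_l-1=O(l/T)$ and $|v_l|\le C\alpha^l$.

In the second term, $T/D^2\le C/T$ on $G$. The part containing $v_l\zeta_0$ is $O(1)$ by (8). For the rest, let $B_l=\sum_{j\ne0,l}v_{|j|}c_{l-j}$. Then
$$\tilde c_l\sqrt T\,\nabla\zeta_l=c_lB_l+c_l\nabla\eta_l+\sqrt T\eta_l\nabla\zeta_l .$$
The last two products have $\diamond$-norm $O(\sqrt T)$, by Hölder's inequality and (8). They contribute $O(m/\sqrt T)$ in total.

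For each $j\ne0$, (2) gives
$$E\Big(\sum_{l\le m,\ l\ne j}w_lc_lc_{l-j}\Big)^2\le C(mT^2+m^2T).$$
Indeed, only $O(m)$ pairs of summands admit a nonzero pairing of covariances. Summing the $L^2$ norms against $|v_{|j|}|$ shows that the products $c_lB_l$ contribute $O(\sqrt m)$.

For the third term, let $\eta=(\eta_l)_{1\le l\le m}$. Always $Q\le2Tm$, and on $G$ also $\sqrt Q\le C(\sqrt N+|\eta|/\sqrt T)$. Together these give $Q\le C(N+\sqrt m|\eta|)$ on $G$, so $\|Q\mathbf 1_G\|_2\le Cm$. By (8) the third term is $O(m/\sqrt T)$. Since $m\le T$, the lemma follows. ∎

**Lemma A4.** *There is a variable $\Omega$ with $E\Omega\le C$ such that on $G$, for all $|\Delta|\le r_0$,*
$$m^{-1}|\mu(e(\beta))-\mu(\varepsilon)|+\max_{l\le m}|r_l^\circ(e(\beta))-r_l^\circ(\varepsilon)|\le\Omega\,\big(|\Delta|+\iota/\sqrt T\big).$$

*Proof.* By (7) and the bound on $\delta$, the unit vectors of $e(\beta)$ and $\varepsilon$ are at distance at most $C(\omega|\Delta|+\iota W'/\sqrt T)$. Here $W'=0$ if $q=0$.

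Let $P_1$ be one plus the supremum of $|s_1|$ over these unit vectors. Since $\sum_te_t=\psi(1)\sum_{t=1}^T\varepsilon_t+O(W)$, we have $\|P_1\mathbf 1_G\|_4\le C$.

On the unit sphere, $s_3$, $s_4$ and $r_l^\circ$ are bounded and $C$-Lipschitz, while $s_1$ is $\sqrt T$-Lipschitz. By (1) we may take $\Omega=CP_1^3(\omega+W')\mathbf 1_G$. Its mean is bounded by Hölder's inequality. ∎

## Appendix B. Proofs of the Theorems

We restore the index $i$ and work on the event that $G$ holds for every series. Put $\ell_i(\beta)=D_i(\beta)-D_i(\beta_{g(i)})$ and $\Delta=\beta-\beta_{g(i)}$. By (4), for $\beta\in\Theta$,
$$\ell_i(\beta)-c_{i,0}(\gamma_0(\beta)-1)=\sqrt T\,\nabla\zeta_{i,0}(\beta_{g(i)})'\Delta+O(\sqrt TZ_i|\Delta|^2)=O(\sqrt TZ_i|\Delta|).\tag{9}$$
For $|\Delta|\le r_0$ this is Taylor's theorem. For $|\Delta|>r_0$ it follows from the definition of $Z_i$.

**Lemma B1.** *(a) For any fixed $k\ge k_0$ there is $K_T=O_p(1)$ such that each $\beta_g$ is within $K_T/\sqrt T$ of a fitted parameter, and*
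$$\sqrt T\,|\hat\beta_{j(i)}-\beta_{g(i)}|\le C(K_T+Z_i)\quad\text{for all }i.$$

*(b) The least squares fit to a true group has error $O_p((nT)^{-1/2}+\iota/T)$.*

*(c) If $k=k_0$, then after relabeling only $o_p(n/T^2)$ series are misassigned, and*
$$|\hat\beta_g-\beta_g|=O_p((nT)^{-1/2}+\iota/T)+o_p(1/T).$$

*Proof.* (a) Let $h_i=\sqrt T(\hat\beta_{j(i)}-\beta_{g(i)})$. By (3) and (9), $\ell_i(\hat\beta_{j(i)})\ge c|h_i|^2-CZ_i^2$. The fitted loss is at most the true loss, so $\sum_i|h_i|^2\le C\sum_iZ_i^2=O_p(n)$. Each group therefore contains a series with $|h_i|\le K_T$, for some $K_T=O_p(1)$.

Now compare the parameter assigned to any series with a fitted parameter within $K_T/\sqrt T$ of its true one. Using (3) and (9), and dividing by $c_{i,0}/T\ge1/2$, gives
$$c|h_i|^2\le C(Z_i|h_i|+K_T^2+Z_iK_T).$$
This proves (a).

(b) At the true parameter, $\nabla D_i=\sqrt T\nabla\zeta_{i,0}$ has $L^2$ norm $O(\sqrt T)$. It also equals $2\sum_t(\varepsilon_t+\delta_t)\nabla e_t$, where $\nabla e_t$ is independent of $\varepsilon_t$ and bounded in $L^2$. So its mean is $O(\iota)$. At the minimizer, (3) and (9) give
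$$0\ge\sum_{i\in\mathcal C_g}\sigma_i^2\ell_i\ge(c-o_p(1))\,nT|\Delta|^2-O_p(\sqrt{nT}+n\iota)\,|\Delta|.\tag{10}$$

(c) By (a), with probability tending to one the fitted and true parameters are matched one to one. Moreover, every misassigned series then lies in $\mathcal B=\{i:Z_i>x\sqrt T\}$, for a small fixed $x>0$. By (6), $E|\mathcal B|=o(n/T^2)$.

The function $D_i$ has Lipschitz constant at most $C(c_{i,0}+\sqrt TZ_i)$ on $\Theta$, and this constant has $L^2$ norm $O(T)$. By Cauchy–Schwarz, its sum over $\mathcal B$ has mean $o(n)$. Since $\hat\beta_g$ minimizes the loss of its fitted cluster, (10) holds with $o_p(n)|\Delta|$ in place of $0$. ∎

Apply the coupling of Lemma A1 independently to each series, and let $\chi=\sum_i\chi_i\sim\chi^2_{nm}$. Variances add, as in [17]. So for every $n$,
$$\sum_iQ(\varepsilon_i)=\chi-\frac mT\sum_i\kappa_i+o_p\Big(\sqrt{nm}+\frac{nm}T\Big),\tag{11}$$
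$$\sum_i\big[Q(\varepsilon_i)-\mu(\varepsilon_i)+m\big]=\chi+o_p(\sqrt{nm}).\tag{12}$$
For independent UI variables $Y_i$, truncation gives $E|\sum_i(Y_i-EY_i)|\le xn+C_x\sqrt n$ for every $x>0$. Thus for $b=0$, Lemma A2 and (11) yield
$$\sum_iQ_i(\beta_{g(i)})=\chi-\lambda_T\frac{nm}T+O_p\Big(\iota\frac{n\sqrt m}T\Big)+o_p\Big(\sqrt{nm}+\frac{nm}T\Big).\tag{13}$$
Finally, the $S_i$ are independent and centered. For any random $\Delta=o_p(1)$, Lemma A3 therefore gives
$$\sum_{i\in\mathcal C_g}\big[Q_i(\beta_g+\Delta)-Q_i(\beta_g)\big]=O_p\big((\sqrt{nT}+n\sqrt m)|\Delta|+nT|\Delta|^2\big).\tag{14}$$

### Proof of Theorem 1

Since $0\le Q_i\le2Tm$, Lemma B1(c) gives
$$Q_{total}=\sum_iQ_i(\hat\beta_{g(i)})+o_p(nm/T).$$
Insert the rate from Lemma B1(c) into (14). The right side becomes
$$O_p\big(1+\sqrt{nm/T}+\iota n\sqrt m/T\big)+o_p(n\sqrt m/T).$$
Adding (13) completes the proof. ∎

### Proof of Corollary 2

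Parts (a) and (b) follow from Theorem 1, the central limit theorem for $\chi^2_{nm}$ and Pólya's theorem.

For (c), pass to a subsequence on which $n$, $m$ and the groups are constant and the $\sigma_i$ converge. By Lemma B1, all labels are correct with probability tending to one, and $h_g=\sqrt T(\hat\beta_g-\beta_g)$ is tight. Let $V_g=V(\beta_g)$. The decomposition $r=\rho+f$ and the bound $|\partial f|\le CM$ from Lemma A3 give
$$\sqrt T\,\big(r_l(e_i(\hat\beta_g))\big)_{l\le m}=z_i+V_gh_g+o_p(1),\qquad i\in\mathcal C_g.\tag{15}$$
Stack these vectors, and let $\mathbf P$ be block diagonal with blocks $n_g^{-1}\mathbf 1\mathbf 1'\otimes V_g(V_g'V_g)^{-1}V_g'$, as in [1]. This is a projection of rank $k_0d$, and $I-\mathbf P$ annihilates the stacked vectors $V_gh_g$. So $Q_{total}$ is, up to $o_p(1)$, the sum of $|(I-\mathbf P)z|^2\Rightarrow\chi^2_\nu$ and the squared norm of the $\mathbf P$-component.

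Minimizing the local quadratic expansion (9) gives
$$h_g=-J_g^{-1}\frac{\sum_{i\in\mathcal C_g}\sigma_i^2\sum_{l\ge1}v_l\,c_{i,l}/\sqrt T}{\sum_{i\in\mathcal C_g}\sigma_i^2}+o_p(1).$$
If $\beta_g\ne0$, then $1/\phi$ or $1/\theta$ is not a polynomial, so $v_l\ne0$ for some $l>m$. The Gaussian limit of $h_g$ then has a nonzero component independent of the limit of $z$. As $V_g$ is injective, the $\mathbf P$-component has a nonzero limit. The limit law of $Q_{total}$ therefore has mean greater than $\nu$.

The final assertion follows by applying (b) and (c) along subsequences. ∎

### Proof of Theorem 3

Let $h_i$ be as in Lemma B1, and put $F_i(h)=h'J_{g(i)}h+2S_i'h$. Fix a large constant $A$ and set $U_i=A(1+Z_i)$. By Lemma B1(a), the event that $|h_i|\le U_i$ for all $i$ has probability arbitrarily close to one when $A$ is large. We work on this event.

Choose $r_1\le r_0$ smaller than half the least distance between the $\beta_g$. Call series $i$ *regular* if $W_i\le\sqrt T$ and $U_i\le r_1\sqrt T$.

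*Step 1: the statistic and the loss fall by the same amount.* Let $i$ be regular, $|h|\le U_i$ and $\beta=\beta_{g(i)}+h/\sqrt T$. Lemma A3 and (9) give
$$|Q_i(\beta)-Q_i(\beta_{g(i)})-F_i(h)|\le\frac{R_iU_i}{\sqrt T}+H_iU_i^2+CU_i^2\Big(\frac{U_i}{\sqrt T}+\alpha^m+\frac1T\Big),$$
$$|\ell_i(\beta)-F_i(h)|\le CU_i^2\Big(\Big|\frac{c_{i,0}}T-1\Big|+\frac{U_i}{\sqrt T}\Big)+U_i\,|\nabla\zeta_{i,0}(\beta_{g(i)})-2S_i| .$$
On the regular event $U_i$ is bounded in $L^4$. By (4), $\|\nabla\zeta_{i,0}(\beta_{g(i)})-2S_i\|_2\le C(\alpha^m+T^{-1/2})$. Hölder's inequality shows that both right sides have mean $o(1)$ on that event.

A series is irregular with probability $o(T^{-2})$. For every series, $Q_i\le2Tm$, $\|\sup_\Theta|\ell_i|\|_2\le CT$, and $\sup_{|h|\le U_i}|F_i(h)|$ is UI. So irregular series contribute $o_p(n)$ to each of the three sums below, and
$$Q_{total}-\sum_iQ_i(\beta_{g(i)})=\sum_iF_i(h_i)+o_p(n)=\sum_i\ell_i(\hat\beta_{j(i)})+o_p(n).\tag{16}$$
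If $n$ is bounded, this is $O_p(1)=o_p(\sqrt{nm})$, and (13) finishes the proof. By passing to subsequences we may assume $n\to\infty$.

*Step 2: the size of the fall.* Put $Y_i=-J_{g(i)}^{-1/2}S_i$. Then
$$F_i(h)=|J_{g(i)}^{1/2}h-Y_i|^2-|Y_i|^2 .$$
The $Y_i$ are independent and bounded in $L^4$. They converge in law to $N(0,I_d)$ uniformly in $i$, by the fixed-lag limit in Lemma A1 and the geometric decay of $v_l$. Their empirical law in each group thus converges to $N(0,I_d)$ in $\mathcal W_2$, in probability.

By Minkowski's inequality, the root mean squared distance to a finite set is $1$-Lipschitz in $\mathcal W_2$ (compare [19]). So the optimal $j$-point error of this empirical law tends to $\mathcal E_j$, and an optimal Gaussian set attains it in the limit.

Choose $(k_g)$ attaining $\Gamma_T$. Place parameters at $\beta_g+J_g^{-1/2}x/\sqrt T$, where $x$ runs through an optimal $k_g$-point Gaussian set. These lie in $\Theta$ for large $T$. The $\sigma_i$ are equal, so global optimality and the bounds of Step 1 give
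$$\sum_i\ell_i(\hat\beta_{j(i)})\le-\Gamma_Tn+o_p(n).$$

Conversely, let $k_g$ be the number of fitted parameters within $r_1$ of $\beta_g$. With probability tending to one, $k_g\ge1$ and $\sum_gk_g\le k$. Every regular series in $\mathcal C_g$ uses one of these parameters. Moving each irregular series to a parameter within $K_T/\sqrt T$ of its true one changes $\sum_iF_i$ by $o_p(n)$. Hence
$$\sum_iF_i(h_i)\ge\sum_gn_g(\mathcal E_{k_g}-d)-o_p(n)\ge-\Gamma_Tn-o_p(n).$$
So (16) equals $-\Gamma_Tn+o_p(n)$. Since $nm/T=o(n)$, (13) gives the expansion. The remaining claims follow because $\Gamma_T$ is bounded away from $0$ and $\infty$. ∎

### Proof of Theorem 4

*Recovery of the groups.* We first show that $\max_iZ_i/\sqrt T=o_p(t_T)$ in cases (b) and (c). For $l\ge1$ the edges $\{t-l,t\}$ form disjoint paths. So $c_{i,l}$ splits into two sums, each of independent centered terms.

In case (b) these terms are sub-exponential. Bernstein's inequality and a union bound give
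$$\max_{i,\,l\ge1}|c_{i,l}|=O_p\big(\sqrt{T\log(nT)}\big).$$
The product $WW_0$ in (5) is also sub-exponential, so its maximum over the series is $O_p(\log 2n)$. By (5), $\max_iZ_i/\sqrt T=O_p(t_T^2)$.

In case (c), Rosenthal's inequality gives $\|c_{i,l}\|_{2a}\le C\sqrt T$. Also $\|WW_0\|_a\le C$. By (5),
$$\max_iZ_i/\sqrt T=O_p\big((n/T^a)^{1/(2a)}\big)=O_p(t_T^2).$$

In both cases $t_T\to0$ and $\sqrt T\,t_T\to\infty$. Lemma B1(a) gives $\max_i|\hat\beta_{j(i)}-\beta_{g(i)}|=o_p(t_T)$. Merging therefore returns exactly the true groups with probability tending to one. It remains to prove case (a).

*The centered sum.* The burn-in gives $\iota\le n^{-1/2}$. By Lemma B1(b), each fitted parameter has error $O_p((nT)^{-1/2})$. Lemma A2, (14) and Lemma A4 yield
$$\sum_i[Q(\hat e_i)-Q(\varepsilon_i)]=O_p(1)+o_p(\sqrt{nm}),$$
$$\sum_i|\mu(\hat e_i)-\mu(\varepsilon_i)|=O_p\big(m\sqrt{n/T}\big)=o_p(\sqrt{nm}).$$
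By (12), the first sum in $Q^\star$ equals $\chi+O_p(1)+o_p(\sqrt{nm})$.

*The projection.* Let $x=\sqrt{n_gT}\,\bar r_g$. By Lemma A4,
$$x_l=\sqrt{T/n_g}\sum_{i\in\mathcal C_g}r_l^\circ(\varepsilon_i)+O_p(1)$$
uniformly in $l$. By exchangeability the summands have mean exactly zero. Their variances are at most $Er_l(\varepsilon_i)^2\le C/T$. So $\sum_l\alpha^l|x_l|=O_p(1)$.

The first $d$ rows of $V(\beta_g)$ are independent. Hence at the fitted parameter the least eigenvalue of $V'V$ is bounded below with probability tending to one. The $l$th row of $V$ is $O(\alpha^l)$, so
$$|\Pi_gx|^2\le C\Big(\sum_l\alpha^l|x_l|\Big)^2=O_p(1).$$

*Conclusion.* If $nm\to\infty$, then $Q^\star=\chi+o_p(\sqrt{nm})$, and the theorem follows.

If $n$, $m$ and the groups are constant, then $\mu(\hat e_i)=m+o_p(1)$ and $r_l^\circ(\hat e_i)-r_l(\hat e_i)=O_p(1/T)$. The expansion (15) applies, and the term subtracted in $Q^\star$ is the squared norm of its $\mathbf P$-component, up to $o_p(1)$. Therefore
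$$Q^\star=|(I-\mathbf P)z|^2+o_p(1)\Rightarrow\chi^2_{nm-k_0d}.$$
Every subsequence has a further subsequence of one of these two kinds, which completes the proof. ∎
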